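# The Star Number Characterizes Teaching and Learning under Deductive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telle, Håvardstun and Hernández-Orallo recently introduced a PAC framework for learners whose consistency checks fail at random. We determine which concept classes can be learned and taught in this framework from a number of examples that does not grow with the number of concepts the learner considers. Finite VC dimension is not enough. At every error level between 0 and 1/2, learnability and teachability are each equivalent to finiteness of the star number $s$. For concept-independent errors we also find the optimal sample size, class by class. Up to constants, it is the error-free sample size plus

$$\frac{\ln s}{\varepsilon}+\frac{\ln d^*+\ln\min\{s,1/\varepsilon\}+\ln(1/\delta)}{\varepsilon^2},$$

where $d^*$ is the dual VC dimension. In teaching, deductive errors multiply the classical teaching dimension by $\Theta(\ln s)$ in the worst case. The optimal learner uses the logical relations among its concepts as an error-correcting code. Learners that only count passed checks need unboundedly many examples, even for thresholds.

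## 1 Introduction

A learner that compares hypotheses with data has to work out what each hypothesis says about each example. Telle, Håvardstun and Hernández-Orallo (2026) observed that humans and language models often get this deductive step wrong. They proposed a Probably Approximately Correct (PAC) framework in which the check of concept $c$ on example $x$ fails with probability $\gamma(c,x)$. Their *prudent* learner names a concept that passes the most checks, and they studied the complexity of computing optimal teaching sets for it. This leaves two basic questions of any PAC theory. Which classes can be learned or taught at all, and how many examples does the best learner need?

In their framework the learner considers a finite subset $H$ of the concept class. It contains the target and is otherwise unspecified. For concept-independent errors, a union bound shows that the prudent learner succeeds with $O(\ln(|H|/\delta)/\varepsilon^2)$ random examples. However, the central fact of classical PAC learning is that the number of concepts is irrelevant: a sample size independent of $H$ exists exactly when the VC dimension is finite (Blumer et al., 1989). This remains true with noisy labels (Angluin and Laird, 1988; Massart and Nédélec, 2006), because concepts that agree on a sample still receive the same score. Under deductive errors each concept has its own noise, so each has its own chance of looking good by accident.

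We show that the right parameter is the *star number* $s$, introduced by Hanneke and Yang (2015) for active learning. A class can be learned, taught, or even predicted better than chance under deductive errors if and only if $s$ is finite (Theorem 5). Discs in the plane, for instance, have VC dimension 3, yet any positive error level makes them unlearnable.

Our main quantitative result splits the cost of learning into an inductive and a deductive part. Let $M_0$ be the optimal sample size without errors, and $M_\eta$ the optimal sample size under concept-independent errors of level at most $\eta<1/2$. With $d^*$ the dual VC dimension, put

$$\Phi=\frac{\ln s}{\varepsilon}+\frac{\ln d^*+\ln\min\{s,1/\varepsilon\}+\ln(1/\delta)}{\varepsilon^2}. \tag{1}$$

Theorems 3 and 4 show that for every class with at least five concepts,

$$\max\{M_0(\varepsilon,\delta),\ \Omega(\Phi)\}\ \le\ M_\eta(\varepsilon,\delta)\ \le\ M_0(\varepsilon/2,\delta/2)+O(\Phi). \tag{2}$$

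Here and below, hidden constants depend only on $\eta$. For teaching, the errors may depend on both the concept and the example, and neither party needs to know them. Repeating a classical teaching set $O(\ln(s/\delta))$ times is enough, and a factor $\Omega(\ln s)$ is unavoidable (Theorem 2).

The closest classical model is attribute noise (Shackelford and Volper, 1988; Goldman and Sloan, 1995; Cheraghchi et al., 2020), since the checks can be viewed as noisy attributes. That work treats particular families of Boolean functions, whereas here everything depends on which attribute vectors can occur. Noise-tolerant teaching has been studied for learners that down-weight inconsistent hypotheses (Singla et al., 2014; Devidze et al., 2020). Under bounded label noise, the star number is known to affect logarithmic factors in learning rates (Zhivotovskiy and Hanneke, 2018). Our Lemmas 1 and 2 are in substance bounds from that work and from Hanneke and Yang (2015), with concepts and examples exchanged; see also Hanneke (2024). We prove them in the form we need. To our knowledge the characterization and the bounds (2) are new.

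Section 2 gives the definitions, and Section 3 applies the results to some concrete classes. Section 4 describes learners and teachers and settles the cost of teaching. Section 5 proves (2) and the characterization.

## 2 Definitions

Let $C$ be a class of distinct functions $X\to\{0,1\}$, possibly infinite. To avoid degenerate cases we assume $|C|\ge5$. The learner considers a finite *working set* $H\subseteq C$ containing the target $c^*$. The *profile* of an example $x$ over $H$ is the vector $(c(x))_{c\in H}$, and $\Pi(H)$ is the set of all profiles.

Fix $0<\eta<1/2$ and let $\kappa=1-2\eta$. Each time an example $x$ is presented, the learner receives the label $y=c^*(x)$ and one check $\hat c(x)$ for every $c\in H$. The check differs from $c(x)$ with probability $\gamma(c,x)\le\eta$, independently of all other checks. We call such errors **bounded**. They are **concept-independent** if $\gamma(c,x)=\gamma(x)$, and **uniform** if $\gamma\equiv\eta$.

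The learners of Telle et al. use an example only through its label and its checks. We take this as the general definition: a **learner** is any randomized procedure that maps labels and checks to a concept in $H$. It may depend on $C$, $H$, $\eta$ and the required accuracy, but not on the target, the distribution or $\gamma$. In particular it knows $\Pi(H)$. For example, it knows that every multiple of 10 is a multiple of 5, although it may fail at either test on a given number.

For a distribution $D$ on $X$, let $\mathrm{err}(c)=P_{x\sim D}[c(x)\ne c^*(x)]$. In the notation of Telle et al. this is $1-sim(c,c^*)$. A concept is *good* if $\mathrm{err}(c)\le\varepsilon$ and *bad* otherwise. Throughout, $0<\varepsilon,\delta\le1/8$.

Write $e_c=\mathbb 1[\hat c(x)\ne y]$. Under concept-independent errors,

$$E[e_c\mid x]=\gamma(x)+(1-2\gamma(x))\,\mathbb 1[c(x)\ne y]. \tag{3}$$

Hence $\kappa\,\mathrm{err}(c)\le Ee_c-Ee_{c^*}\le\mathrm{err}(c)$. Identifying a good concept is then the same task, up to a constant factor in $\varepsilon$, as doing nearly as well as the target in *employment*, where the learner applies its concept with its own faulty checks.

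Let $M_\eta(\varepsilon,\delta)$ be the least $m$ with the following property. For every working set there is a learner that, from $m$ independent examples, names a good concept with probability at least $1-\delta$, for all targets, distributions and concept-independent errors. Setting $\eta=0$ gives the classical sample size $M_0$ of proper learning for the finite subclasses of $C$. If $C$ has VC dimension $d$, then $M_0=O((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ (Blumer et al., 1989).

We consider four notions. In each, the procedure may depend on $H$ but the bounds may not.

- $C$ is **learnable** if $M_\eta(\varepsilon,\delta)$ is always finite.
- $C$ is **learnable with re-checks** if the same goal can be met under all bounded errors with boundedly many examples and re-checks. A re-check is a fresh, adaptively chosen check of one concept on one example already presented.
- $C$ is **teachable** if, for every $\delta$, boundedly many examples chosen by a teacher make the learner name $c^*$ with probability at least $1-\delta$, under all bounded errors. The teacher presents a batch, possibly with repetitions, from a pool $Y\subseteq X$ on which the concepts of $H$ are pairwise distinct. The bound must hold for every such pool.
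- $C$ is **weakly predictable** if, for some $m$ and $\beta>0$, a procedure that has seen $m$ examples can guess the label of a fresh example from its checks with probability at least $1/2+\beta$. This must hold for all targets and distributions, under uniform errors. No concept has to be named.

The **star number** $s$ is the largest $n$ for which there are $c_0,\dots,c_n\in C$ and $x_1,\dots,x_n\in X$ such that, for $i,j\ge1$,

$$c_i(x_j)\ne c_0(x_j)\iff i=j.$$

The **dual VC dimension** $d^*$ is the largest $n$ such that some $n$ concepts have all $2^n$ profiles. Either may be infinite. The definitions give $1\le d\le s$ and $1\le d^*\le s+1$. We write $\sigma=2s+2$.

## 3 Applications of the characterization

The table evaluates (2) for some classes. Discs and multiples of primes are the running examples of Telle et al.

| Class | $s$ | $d^*$ | Order of $M_\eta(\varepsilon,\delta)$ |
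|---|---|---|---|
| Thresholds on the line | $2$ | $1$ | $\ln(1/\delta)/\varepsilon^2$ |
| Decision stumps on $k$ real features | $\Theta(k)$ | $\Theta(k)$ | $\ln(k/\delta)/\varepsilon^2$ |
| Multiples of one of $n$ primes, over $\mathbb N$ | $n-1$ | $n$ | $\ln(n/\delta)/\varepsilon^2$ |
| $n\ge1/\varepsilon$ disjoint discs | $n-1$ | $1$ | $\ln n/\varepsilon+\ln(1/(\varepsilon\delta))/\varepsilon^2$ |
| All intervals, or all discs | $\infty$ | $O(1)$ | $\infty$ |

For primes the concepts are logically unrelated, and the prudent learner is optimal. For thresholds it can be arbitrarily far from optimal. A uniform distribution on two neighboring points makes the target the only good concept among $n$ thresholds. By Theorem 1 below, the prudent learner then needs $\Omega(\ln n)$ examples, while the optimal sample size does not depend on $n$.

## 4 Learner and teacher behavior

A learner is **symmetric** if permuting the concepts in its table of checks permutes its output distribution in the same way. The naive and prudent learners of Telle et al. are symmetric when they break ties at random, and worst-case tie-breaking only lowers their success probability. No teacher can free a symmetric learner from the size of its working set.

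**Theorem 1.** *Under uniform errors, a symmetric learner that is shown any $k$ examples names the target with probability at most $\eta^{-2k}/|H|$.*

*Proof.* Exchanging the checks of $c^*$ and $c$ changes at most $2k$ entries of the table. Each changes the probability of the table by a factor of at most $1/\eta$. So $c$ is named with at least $\eta^{2k}$ times the probability of $c^*$. Sum over $c\in H$. ∎

To do better, a learner must use the fact that few vectors are profiles. For $v\in\Pi(H)$ and an integer $r\ge1$, let $B(v,r)$ be the set of profiles within Hamming distance $r$ of $v$. Let $U(v,r)$ be the set of concepts on which some member of $B(v,r)$ differs from $v$.

**Lemma 1.** *We have $|U(v,r)|\le\sigma r$ and $|B(v,r)|\le\min\{(e\sigma)^r,(\sigma r+1)^{d^*}\}$. The same holds with the parameters of $H$ in place of those of $C$.*

*Proof.* The set $U(v,r)$ is the union of the sets $A_u=\{c:u(c)\ne v(c)\}$ over $u\in B(v,r)$. Take a minimal subfamily $A_{u_1},\dots,A_{u_k}$ with this union. Each $A_{u_i}$ contains a concept $c_i$ lying in none of the others. If $x_j$ has profile $u_j$, then $c_i(x_j)\ne v(c_i)$ exactly when $i=j$.

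At least $k/2$ of the $c_i$ have the same value $v(c_i)$. Taking one of them as the center gives a star of size at least $k/2-1$. Thus $k\le\sigma$ and $|U(v,r)|\le\sigma r$.

A profile $u\in B(v,r)$ is determined by $A_u$, a subset of $U(v,r)$ of size at most $r$. There are at most $\sum_{j\le r}\binom{\sigma r}{j}\le(e\sigma)^r$ such subsets. Also, these profiles shatter no $d^*+1$ coordinates, so Sauer's lemma bounds their number by $(|U(v,r)|+1)^{d^*}$. ∎

The **decoding learner** processes an example over a nonempty set $V\subseteq H$ as follows. It *holds out* each concept of $V$ independently with probability $1/2$. It then finds a profile $\tilde v\in\Pi(V)$ that disagrees with the fewest checks of the remaining concepts, breaking ties in a fixed order.

We write $v$ for the true profile and $R$ for the Hamming distance between $v$ and $\tilde v$. We will often use the *hold-out property*: conditioned on $x$, the held-out set and $\tilde v$, the held-out checks still have their original error probabilities.

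**Lemma 2.** *Let $s<\infty$ and $n=\min\{s,|V|\}+1$. There is a constant $A$, depending only on $\eta$, such that for every example, all bounded errors and all $t\ge0$,*

$$P[R>A(d^*\ln n+t)]\le e^{-t}.$$

*In particular $ER=O(d^*\ln n)$.*

*Proof.* Fix a profile $u$ at distance $j\ge1$ from $v$. Give each of the $j$ concepts on which they differ the value $0$ if it is held out, and otherwise $+1$ or $-1$ according as its check is right or wrong. These values are independent and have mean at least $\kappa/2$. The profile $u$ is chosen only if their sum is at most zero. By Hoeffding's inequality this has probability at most $e^{-2\alpha j}$, where $\alpha=\kappa^2/16$.

The class $V$ has star number at most $n-1$, and its dual VC dimension $d'$ is at most $\min\{d^*,n\}$. Lemma 1 and the inequality $\ln j\le\alpha j/n+\ln(n/\alpha)$ give

$$|B(v,j)|\le(3nj)^{d'}\le(3n^2/\alpha)^{d^*}e^{\alpha j}.$$

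Hence $P[R=j]\le(3n^2/\alpha)^{d^*}e^{-\alpha j}$. Sum this geometric tail and use $d^*\ln n\ge\ln2$ to absorb constants. ∎

Thus a constant fraction of the checks may be wrong, yet the number of wrongly decoded concepts does not grow with $|V|$.

A large star makes decoding impossible. Suppose $2n+1\le s$. In a star of size $2n+1$, the center has the same value on some $n+1$ examples. Complementing all concepts changes none of our problems, so assume this value is 0. We obtain $c_1,\dots,c_n\in C$ and $x_0,\dots,x_n\in X$ with

$$c_i(x_j)=1\iff i=j. \tag{4}$$

Let $H_n=\{c_1,\dots,c_n\}$, and let $N_j$ be the distribution of the checks on $x_j$ under uniform errors. For $j\ge1$ it differs from $N_0$ in one coordinate only. Therefore

$$N_j\le\eta^{-1}N_0\ \text{ pointwise},\qquad \chi^2(N_j\|N_0)=\xi:=\frac{\kappa^2}{\eta(1-\eta)}. \tag{5}$$

**Lemma 3.** *Assume uniform errors. Suppose that for each target in $H_n$ a learner is shown a batch of at most $k$ examples from $\{x_0,\dots,x_n\}$, makes at most $b$ re-checks, and names the target with probability at least $1/2$. Then $n\le2^{b+2}(2/\eta)^k$.*

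*Proof.* Fix the learner's random choices. Given a sequence $\mathbf y$ of $j$ labels and a sequence $\mathbf z$ of $j$ check vectors, the learner has at most $2^b$ possible outputs. By (5), under any target it sees $(\mathbf y,\mathbf z)$ with probability at most $\eta^{-j}N_0^{\otimes j}(\mathbf z)$. So the $n$ success probabilities sum to at most

$$2^b\sum_{j\le k}2^j\eta^{-j}\le2^{b+1}(2/\eta)^k.$$

Averaged over the learner's random choices, this sum is at least $n/2$. ∎

We now turn to the teacher. Let $TD(c^*)$ be the size of a smallest subset of the pool that distinguishes $c^*$ from every other concept of $H$ (Goldman and Kearns, 1995). The **repeating teacher** presents each example of such a set several times in a row. Its overhead is optimal in the worst case, even compared with teachers and learners that collude.

**Theorem 2.** *If $s<\infty$, then $TD(c^*)\le s$, and under all bounded errors $c^*$ can be taught with probability at least $1-\delta$ using $O(TD(c^*)\ln(s/\delta))$ examples. Conversely, if $5\le2n+1\le s$, there are a working set and a pool on which every target has $TD(c^*)=1$, but any teacher and learner need $\ln(n/4)/\ln(2/\eta)$ examples for some target.*

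*Proof.* In a smallest teaching set, each example is the only one that separates $c^*$ from some concept. These concepts form a star with center $c^*$, so $TD(c^*)\le s$.

Present each example $t=\lceil2\kappa^{-2}\ln(2e\sigma s/\delta)\rceil$ times. For each block of $t$ presentations, the learner picks a profile with the fewest disagreements with the $t$ check vectors. By Hoeffding's inequality, a given profile at distance $j$ from the true one is picked with probability at most $e^{-\kappa^2tj/2}$. By Lemma 1 the block is decoded wrongly with probability at most

$$\sum_{j\ge1}\big(e\sigma\,e^{-\kappa^2t/2}\big)^j\le\delta/s.$$

If all blocks are decoded correctly, $c^*$ is the only concept consistent with the decoded profiles and the labels.

For the converse, apply Lemma 3 with $b=0$ to $H_n$ and the pool $\{x_0,\dots,x_n\}$. ∎

## 5 Optimal sample size for PAC learning

### 5.1 An optimal learning algorithm

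Random examples need not repeat, so their profiles cannot in general be recovered exactly. Our learner instead exploits the fact that few concepts can be decoded wrongly often. For $x\sim D$, let

$$w(c)=P[\tilde v(c)\ne c(x)],\qquad\text{so that}\qquad\sum_c w(c)=ER. \tag{6}$$

In this subsection $s<\infty$ and $\ell=\ln(s/(\varepsilon\delta))$. Each step uses fresh examples.

The first step pays the whole inductive cost. It either solves the problem or traps the target in a list whose size does not depend on $H$.

**Lemma 4.** *Under bounded errors, with $M_0(\varepsilon/2,\delta/2)+O(\ell/\varepsilon)$ examples, a learner can return either a concept or a list $V\subseteq H$ of size $e^{O(\ell)}$. With probability at least $1-3\delta/4$, the concept is good or the list contains $c^*$.*

*Proof.* All decoding is over $H$. Call $c$ *fragile* if $w(c)>\varepsilon/8$. By (6) and Lemma 2 there are $e^{O(\ell)}$ fragile concepts. So there is $m_1=O(\ell/\varepsilon)$ such that, except with probability $\delta/12$, every fragile concept is decoded wrongly on at least one of $m_1$ examples.

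Let $m_2=M_0(\varepsilon/2,\delta/2)$, which is $e^{O(\ell)}$ because $d\le s$. By Lemma 2 there is an integer $r=e^{O(\ell)}$ such that, except with probability $\delta/12$, we have $R\le r$ on all of $m_1+m_2$ examples. The learner proceeds as follows.

1. Decode samples of sizes $m_1$ and $m_2$. Let $U_1$ and $U_2$ be the unions of the sets $U(\tilde v,r)$ over the respective samples. Put $V=U_1\cup U_2$ and $H'=H\setminus U_1$. If $H'$ is empty, return $V$.
2. Run the optimal error-free learner for $H'$ on the second sample, giving it the decoded profiles restricted to $H'$ and the observed labels. Call its output $h\in H'$. If no concept fits this input, $h$ is arbitrary.
3. Decode $O(\ln(1/\delta)/\varepsilon)$ more examples. Return $h$ if $\tilde v(h)\ne y$ on at most a $3\varepsilon/4$ fraction of them. Otherwise return $V$.

By Lemma 1, $|V|\le(m_1+m_2)\sigma r=e^{O(\ell)}$.

We exclude two more unlikely events. Let $o(h)=P[\tilde v(h)\ne c^*(x)]$. By Chernoff's bound, except with probability $\delta/12$, step 3 accepts $h$ if $o(h)\le5\varepsilon/8$ and rejects it if $o(h)\ge7\varepsilon/8$.

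Next, condition on the first sample and suppose $c^*\in H'$. Let $h'$ be the output that step 2 would give, with the same random choices, if each label were replaced by $\tilde v(c^*)$. The decoded profiles are independent and identically distributed, and each is the profile of an actual example. With these labels they therefore form a valid error-free sample. So, except with probability $\delta/2$,

$$P[\tilde v(h')\ne\tilde v(c^*)]\le\varepsilon/2.$$

The four exceptions have total probability at most $3\delta/4$. Assume none occurs. When $R\le r$, every wrongly decoded concept lies in $U(\tilde v,r)$. Hence $U_1$ contains all fragile concepts, and $h$ is not fragile. If $h$ is returned, then $\mathrm{err}(h)\le o(h)+w(h)\le\varepsilon$.

Finally, suppose $c^*\notin V$. Then $c^*$ lies in $H'$, is not fragile, and is decoded correctly throughout the second sample. Thus $h=h'$ and $o(h)\le\varepsilon/2+w(c^*)\le5\varepsilon/8$, so $h$ is returned. Consequently a returned list contains $c^*$. ∎

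The prudent learner could now finish with $O(\ell/\varepsilon^2)$ examples, but this can exceed $\Phi$ by an unbounded factor. For large $s$ we first remove most bad concepts, at a cost that is only linear in $1/\varepsilon$.

**Lemma 5.** *Under bounded errors, given $V\ni c^*$ and $O(\ln(|V|/\delta)/\varepsilon)$ examples, a learner can find $V'\subseteq V$ that, with probability at least $1-\delta/12$, contains $c^*$ and at most $L=O(d^*\ln(2|V|)/\varepsilon)$ bad concepts.*

*Proof.* Decode over $V$. An example *accuses* $c$ if $c$ is held out and $\tilde v(c)\ne y$. The accusation is *confirmed* if also $\hat c(x)\ne y$. Let $k=\lceil8\kappa^{-2}\ln(24|V|/\delta)\rceil$ and draw $\lceil8k/\varepsilon\rceil$ examples. Remove $c$ if it is accused at least $k$ times and at least half of its first $k$ accusations are confirmed.

Successive accusations of a fixed concept are confirmed independently and with a common probability. For the target this probability is at most $\eta=1/2-\kappa/2$, by the hold-out property. So the target is removed with probability at most $e^{-\kappa^2k/2}$.

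Now let $c$ be bad with $w(c)\le\kappa\varepsilon/16$. An example accuses $c$ and has $c(x)\ne y$ with probability at least $\mathrm{err}(c)/2-w(c)\ge\varepsilon/4$. It accuses $c$ and has $c(x)=y$ with probability at most $w(c)$. Given an accusation, the second case thus has probability at most $\kappa/4$. By the hold-out property, an accusation is confirmed with probability at least $1-\eta-\kappa/4=1/2+\kappa/4$.

The expected number of accusations of $c$ is at least $2k$. By the Chernoff and Hoeffding bounds, $c$ survives with probability at most $e^{-k/4}+e^{-\kappa^2k/8}\le\delta/(12|V|)$.

By a union bound, with probability at least $1-\delta/12$ the target survives and every bad survivor has $w(c)>\kappa\varepsilon/16$. By (6) there are at most $16ER/(\kappa\varepsilon)$ such concepts, and Lemma 2 bounds $ER$. ∎

For small $s$ we must instead avoid paying $\ln(1/\varepsilon)/\varepsilon^2$. We use comparisons that have small variance for all but a few concepts.

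**Lemma 6.** *Under concept-independent errors, given $V\ni c^*$, a learner can name a good concept with probability at least $1-\delta/4$ from*

$$m=O\!\left(\frac{\ln(s/\delta)}{\varepsilon^2}+\frac{\ln(|V|/\delta)}{\varepsilon^{3/2}}\right)$$

*examples.*

*Proof.* Decode over $V$. By Lemma 2, fix a positive integer $r=O(s^2)$ with $P[R>r\mid x]\le1/8$ for every $x$. An example makes $c$ *suspect* if some $u\in B(\tilde v,r)$ has $u(c)\ne y$. Let $f(c)$ be the probability of this event.

If $c$ is suspect although $c(x)=y$, then $c\in U(v,R+r)$. Put $g(c)=P[c\in U(v,R+r)]$. Lemmas 1 and 2 give

$$f(c)\le\mathrm{err}(c)+g(c),\qquad\sum_c g(c)\le\sigma(ER+r)\le K, \tag{7}$$

where $1\le K=O(s^3)$ depends only on $s$ and $\eta$.

For $c\ne c'$ define

$$T_{c,c'}=(e_c-e_{c'})\cdot\mathbb 1[c\text{ is suspect, and both }c\text{ and }c'\text{ are held out}].$$

If $c(x)\ne y$ and $R\le r$, then $c$ is suspect. So for every $x$ with $c(x)\ne y$, the indicator equals 1 with probability at least $1/4-1/8$. By (3) and the hold-out property,

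$$ET_{c,c^*}\ge\kappa\,\mathrm{err}(c)/8,\qquad ET_{c^*,c'}\le0,\qquad ET_{c,c'}^2\le f(c). \tag{8}$$

*The rule.* Bars denote averages over the $m$ examples, and $\bar f(c)$ is the fraction of them that make $c$ suspect. Let $\theta=\sqrt\varepsilon$, $\tau=\kappa\varepsilon/16$ and

$$V_0=\{c\in V:\bar e_c\le\min_{c'\in V}\bar e_{c'}+2\theta\}.$$

For distinct $c,c'\in V_0$, say that $c'$ *defeats* $c$ if $\bar f(c')\ge\bar f(c)$ and $\bar T_{c,c'}>\tau$. The learner names an undefeated member of $V_0$ with the smallest $\bar f$, or any concept if there is none.

*The sample size.* Let $\theta'=12\theta/\kappa$, $\Lambda=m\kappa^2\varepsilon^2/1536$ and $\psi(u)=e^{-\Lambda/u}$. Choose $m$ of the stated order so that

$$m\theta^2\ge\ln\frac{48|V|}{\delta},\qquad\Lambda\ge\theta'\ln\frac{24|V|}{\delta},\qquad\Lambda\ge\ln\frac{48K}{\delta}.$$

Since $e^{-\Lambda/u}\le ue^{-\Lambda}$ for $\Lambda\ge1$ and $0<u\le1$, we have

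$$|V|\,\psi(\theta')\le\frac{\delta}{24},\qquad\psi(u)\le\frac{u\delta}{48K}\quad(0<u\le1). \tag{9}$$

Bernstein's inequality, with $|T_{c,c'}|\le1$ and (8), shows that a deviation of $\bar T_{c,c'}$ from its mean by at least $t$, in a given direction, has probability at most

$$\exp\big(-mt^2/(2f(c)+2t)\big). \tag{10}$$

Let $\mathcal E$ be the event that all $\bar e_c$ and $\bar f(c)$ are within $\theta$ of their means. By Hoeffding's inequality it fails with probability at most $\delta/12$. On $\mathcal E$, equation (3) shows that $c^*\in V_0$ and that every $c\in V_0$ has $\mathrm{err}(c)\le4\theta/\kappa$.

*Bad concepts lose to the target.* Let $c$ be bad, and apply (10) with $t=\kappa\,\mathrm{err}(c)/16$. By (7) and (8),

$$P[\bar T_{c,c^*}\le\tau]\le\exp\left(-\frac{m\kappa^2\,\mathrm{err}(c)^2}{768(\mathrm{err}(c)+g(c))}\right)\le\psi(\max\{\varepsilon,g(c)\}).$$

The second inequality holds because $a^2/(a+g(c))$ increases with $a$. By (7), (9) and $\varepsilon\le\theta'$, these probabilities sum to at most $\delta/24+\delta/48$.

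*The target is undefeated.* Let $f^*=f(c^*)$. For each $c'$, (8) and (10) give

$$P[\bar T_{c^*,c'}>\tau]\le\psi(\max\{\varepsilon,f^*\}).$$

If $f^*\le\theta'$, the sum over all $c'$ is at most $\delta/24$.

Suppose instead that $f^*>\theta'$. On $\mathcal E$, a concept $c'$ that defeats $c^*$ satisfies

$$g(c')\ge f(c')-\mathrm{err}(c')\ge f^*-2\theta-4\theta/\kappa\ge f^*/2.$$

The set of concepts with $g(c')\ge f^*/2$ does not depend on the sample, and by (7) it has at most $2K/f^*$ members. The sum over this set is at most $(2K/f^*)\psi(f^*)\le\delta/24$.

The failure probabilities total less than $\delta/4$. If no failure occurs, $c^*$ is an undefeated member of $V_0$, so the named concept $c$ has $\bar f(c)\le\bar f(c^*)$. If $c$ were bad, $c^*$ would defeat it. Hence $c$ is good. ∎

The three lemmas combine to give the upper bound in (2).

**Theorem 3.** *If $s<\infty$, then $M_\eta(\varepsilon,\delta)\le M_0(\varepsilon/2,\delta/2)+O(\Phi)$.*

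*Proof.* Apply Lemma 4, and note that $\ell/\varepsilon=O(\Phi)$. If it returns a concept, name it. Otherwise we have a list $V$ of size $e^{O(\ell)}$. We may assume that it contains $c^*$, and we can afford a further failure probability of $\delta/4$.

If $s<1/\varepsilon$, apply Lemma 6. Since $\ln(1/\varepsilon)=O(\varepsilon^{-1/2})$, it uses $O(\ln(s/\delta)/\varepsilon^2)=O(\Phi)$ examples.

If $s\ge1/\varepsilon$, apply Lemma 5. With $O(\ell/\varepsilon)$ examples it gives $V'\ni c^*$ with at most $L=O(d^*\ell/\varepsilon)$ bad members, except with probability $\delta/12$. If $|V'|\ge12L/\delta$, name a uniformly random member of $V'$. It is bad with probability at most $\delta/12$.

Otherwise run the prudent learner on $V'$. By (3), a bad concept has $Ee_c-Ee_{c^*}\ge\kappa\varepsilon$. By Hoeffding's inequality and a union bound, the failure probability is at most $\delta/12$ after

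$$O\!\left(\frac{\ln(L/\delta)}{\varepsilon^2}\right)=O\!\left(\frac{\ln(d^*/(\varepsilon\delta))+\ln\ell}{\varepsilon^2}\right)$$

examples. This is $O(\Phi)$, because $\ln\ell\le\varepsilon\ell+\ln(1/\varepsilon)$ and $\min\{s,1/\varepsilon\}=1/\varepsilon$. ∎

Step 2 of Lemma 4 can also use any consistent learner, with the bound of Blumer et al. in place of $M_0$. Given $s$ and $d^*$, the whole algorithm then runs in time polynomial in $|H|$, $|\Pi(H)|$ and the sample size.

### 5.2 Matching lower bounds

Every term of $\Phi$ is necessary for every class, even when the errors are uniform and known to the learner.

**Theorem 4.** *$M_\eta(\varepsilon,\delta)\ge\max\{M_0(\varepsilon,\delta),\Omega(\Phi)\}$. In particular, $M_\eta$ is infinite if $s$ is infinite.*

*Proof.* An error-free learner can add the errors itself, so $M_\eta\ge M_0$. For the rest, suppose $m$ examples suffice under uniform errors. Each construction below has several scenarios. In scenario $i$ the target is $c_i$ and every other concept of the working set has error $2\varepsilon$, so the learner must identify $i$. Let $P_i$ be the distribution of one label together with its checks.

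We use three standard facts (Tsybakov, 2009, Chapter 2). First, $KL\le\chi^2$. Second, identifying one of two scenarios with error at most $\delta$ requires $m\,KL(P_1\|P_2)\ge\ln(1/(4\delta))$. Third, by Fano's inequality, identifying one of $n$ scenarios with probability $7/8$ requires, for any distribution $P_0$,

$$m\max_iKL(P_i\|P_0)\ge\tfrac78\ln n-\ln2. \tag{11}$$

*The term $\ln(1/\delta)/\varepsilon^2$.* Since $|C|\ge5$, there are distinct non-constant concepts $c_1,c_2$ that are not complements of each other. They have at least three profiles, so one of two cases applies.

- Both $00$ and $11$ occur. Let $D_0$ be uniform on one example of each kind, and let $x_1=x_2$ be an example on which the concepts differ.
- The profiles are $01$, $10$ and $aa$, for one bit $a$. Let $D_0$ be concentrated on an example with profile $aa$, and choose $x_i$ with $c_i(x_i)=a\ne c_{3-i}(x_i)$.

Scenario $i$ draws $x_i$ with probability $2\varepsilon$, and otherwise draws from $D_0$. Thus $P_i=(1-2\varepsilon)Q+2\varepsilon Q_i$, where $Q$ gives mass at least $\eta^2/2$ to every outcome possible under $Q_1$ or $Q_2$. Hence $\chi^2(P_1\|P_2)\le32\varepsilon^2/\eta^2$ and $m=\Omega(\ln(1/\delta)/\varepsilon^2)$.

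In particular $m=\Omega(1/\varepsilon^2)$. This covers each remaining term when the argument of its logarithm is bounded, so below we may assume $n\ge4$.

*The term $\ln s/\varepsilon$.* Use $H_n$ from (4), for any $n\le(s-1)/2$. Scenario $i$ puts mass $2\varepsilon$ on $x_i$ and the rest on $x_0$. Under $P_0$, let the label be 1 with probability $2\varepsilon$, and let the checks be drawn independently from $N_0$. By (5),

$$KL(P_i\|P_0)=2\varepsilon\,KL(N_i\|N_0)\le2\varepsilon\xi.$$

So (11) gives $m=\Omega(\ln n/\varepsilon)$.

*The term $\ln\min\{s,1/\varepsilon\}/\varepsilon^2$.* Use $H_n$ with $n=\lfloor\min\{(s-1)/2,1/(4\varepsilon)\}\rfloor$. Scenario $i$ puts mass $2\varepsilon$ on each $x_j$ with $j\notin\{0,i\}$ and the rest on $x_0$. All labels are 0. Let

$$P_0=(1-2\varepsilon n)N_0+2\varepsilon\sum_{j\ge1}N_j.$$

Then $P_0\ge N_0/2$ and $P_i-P_0=2\varepsilon(N_0-N_i)$. Hence $\chi^2(P_i\|P_0)\le8\varepsilon^2\xi$, and $m=\Omega(\ln n/\varepsilon^2)$.

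*The term $\ln d^*/\varepsilon^2$.* For any $n\le d^*$, take $n$ concepts with all $2^n$ profiles. In scenario $i$, the profile has $c_i=0$, and each other coordinate is independently 1 with probability $2\varepsilon$. All labels are 0 and the checks are independent bits. The check of $c_i$ has mean $\eta$, and the others have mean $\eta'=\eta+2\varepsilon\kappa\le1/2$. Let all checks have mean $\eta'$ under $P_0$. Then

$$KL(P_i\|P_0)\le\frac{4\varepsilon^2\kappa^2}{\eta'(1-\eta')}\le4\varepsilon^2\xi,$$

and $m=\Omega(\ln n/\varepsilon^2)$.

The largest of the four terms is at least $\Phi/4$. ∎

### 5.3 The characterization

We can now show that all the notions of Section 2 coincide.

**Theorem 5.** *For every $0<\eta<1/2$, the following are equivalent.*

1. *$C$ has finite star number.*
2. *$C$ is learnable.*
3. *$C$ is learnable with re-checks.*
4. *$C$ is teachable.*
5. *$C$ is weakly predictable.*

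*Proof.* Theorems 3 and 4 show that 1 and 2 are equivalent. Theorem 2 shows that 1 and 4 are equivalent.

*1 implies 3.* Decode $m=M_0(\varepsilon,\delta/2)$ examples. By Lemma 2 there is an $r$, independent of $H$, such that $R\le r$ on all of them except with probability $\delta/4$. In that case each decoded profile is correct outside $U(\tilde v,r)$, which has at most $\sigma r$ members. Re-check each of these members $O(\ln(m\sigma r/\delta))$ times and take majorities. Except with a further probability $\delta/4$, all profiles are now exact, and the error-free learner finishes.

*3 implies 1.* If $s=\infty$, use $H_n$ with target $c_i$ and all mass on $x_i$. Only the target is good. By Lemma 3, the numbers of examples and re-checks cannot both stay bounded as $n$ grows.

*2 implies 5.* Learn $h$ with $\varepsilon=\delta=\kappa/8$, and guess $\hat h(x)$. The guess is wrong with probability at most $\eta+\varepsilon+\delta=1/2-\kappa/4$.

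*5 implies 1.* If $s=\infty$, use $H_n$ with a uniformly random target $c_i$, and let $D$ be uniform on $\{x_0,x_i\}$. The labels of the $m$ training examples and the test example are fair bits, independent of $i$. Condition on them, and suppose that $k\le m+1$ of them equal 1. Under $N_0^{\otimes k}$, the likelihood ratios of the distributions $N_i^{\otimes k}$ are independent, with mean 1 and second moment $(1+\xi)^k$. Hence

$$\chi^2\Big(\frac1n\sum_iN_i^{\otimes k}\,\Big\|\,N_0^{\otimes k}\Big)\le\frac{(1+\xi)^{m+1}}{n}.$$

The experiment is therefore within total variation distance $\sqrt{(1+\xi)^{m+1}/n}$ of one in which all checks are independent of the labels. In that experiment every guess is right with probability exactly $1/2$. For fixed $m$, the advantage thus tends to zero as $n$ grows. ∎

Without re-checks or a teacher, some restriction such as concept-independence is necessary, much as for attribute noise with unknown rates (Goldman and Sloan, 1995). Take two concepts with profiles $00$, $01$ and $10$, and let all labels be 0. Suppose the target is checked with error probability $\eta$, while the other concept is checked perfectly and equals 1 on mass $\eta$. Whichever concept is the target, the learner sees two independent bits of mean $\eta$. No sample size then suffices for $\varepsilon<\eta$.

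## 6 Conclusion

Under deductive errors, the star number plays the role that the VC dimension plays for error-free learners. With concept-independent errors, the cost of learning is the inductive cost $M_0$ plus the deductive cost $\Phi$, up to constants. With arbitrary bounded errors, the cost of teaching grows by a factor of $\Theta(\ln s)$ in the worst case. Reaching these bounds in general requires a learner that tests its own deductions against each other.

Our bounds concern the worst working set. The upper bounds hold for every working set, but a particular one can be easier than its subsets, since extra concepts provide extra redundancy. The sample size for an individual working set remains open. So do the exact dependence on $\eta$, the effect of correlated errors, and the case of a learner that hands an arbitrary classifier to an error-free user.
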